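# Random Spanning Forests and Correlation Clustering with Noisy Partial Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study correlation clustering on an arbitrary graph with $n$ nodes in the semi-random model of Makarychev, Makarychev and Vijayaraghavan. Edge labels follow a hidden partition, except on a random set of edges that an adversary may relabel. The best polynomial-time guarantee we know of is $(1+\delta)\,\mathrm{OPT}+O_\delta(n\log^3 n)$. We show that the correct order of the additive term is $n\log n$. Our algorithm has cost $(1+\delta)\,\mathrm{OPT}+O(\delta^{-1}n\log n)$ for all $\delta\in(0,1]$ at once. For small constant $\delta$, an additive term $o(n\log n)$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The algorithm uses the labels twice, first to select a subgraph and then to clean it. We justify this reuse by transmitting the subgraph along a random spanning forest, which takes only $O(n)$ bits.

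## 1 Introduction

In correlation clustering, some pairs of items are marked as similar or dissimilar, and the learner seeks a partition that contradicts few of the marks. The number of clusters is unrestricted. When the marked pairs form an arbitrary graph, the best known worst-case approximation factor is $O(\log n)$ [CGW05, DEFI06].

Makarychev, Makarychev and Vijayaraghavan [MMV15] showed that much more is possible if errors can occur only on a random set of edges. Their algorithm comes within a factor $1+\delta$ of the optimum, up to an additive $O_\delta(n\log^3 n)$. The additive term determines which instances have an approximation scheme, and to our knowledge its correct order has remained open.

We prove that it is $\Theta(n\log n)$. On every graph, our algorithm returns a partition of cost
$$
\mathrm{OPT}+O\Bigl(n\log n+\sqrt{\mathrm{OPT}\cdot n\log n}\Bigr).
$$
The approximation ratio therefore tends to one whenever $\mathrm{OPT}/(n\log n)\to\infty$. In the other direction, we construct hard instances whose optimum is of order $n\log n$.

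Two logarithmic losses stand in the way. A semidefinite relaxation may mistake about $n\log n$ dissimilar pairs for similar ones, because noise can imitate clusters of logarithmic size. Turning edge predictions into a partition then multiplies these mistakes by another $\log n$. We reduce the number of such mistakes to $O(n)$ before rounding, by solving a second relaxation on a subgraph selected by the first. However, this subgraph depends on the noise and on the adversary, so its labels need not look random.

Our remedy comes from the work of Cesa-Bianchi, Gentile, Vitale and Zappella [CGVZ12] on online node prediction. They replace a graph by a random spanning tree, on which an adversary cannot concentrate the harmful edges, and they analyze the tree through Kirchhoff's formulas. We use a random spanning forest of the hidden clusters as a code. With probability $e^{-O(n)}$ the forest avoids every edge that the first relaxation has lost. Along such a forest, the selected subgraph can be described with a constant number of bits per node. Spanning tree counts and effective resistances then control the noise on that subgraph without a logarithmic loss.

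After fixing notation, we review earlier work in Section 2 and prove the lower bound in Section 3. Section 4 presents the algorithm and its analysis, Section 5 treats weighted graphs, and Section 6 discusses implementation. Proofs for Sections 4 and 5 are in Appendix A.

### 1.1 Preliminaries and Basic Notation

Fix $\varepsilon\in(0,1/2)$ and let $\gamma=1-2\varepsilon$. An instance is generated as follows.

1. The adversary picks a simple graph $G=(V,E)$ on $V=\{1,\dots,n\}$ and a *planted* partition $P^*$. An edge is *inner* if its endpoints share a cluster, and *crossing* otherwise. These edges form the sets $E_{\rm in}$ and $E_{\rm cr}$, and their true labels are $+1$ and $-1$, respectively.
2. Each edge joins a set $R$ independently with probability $\varepsilon$.
3. The adversary sees $R$ and flips the labels of any subset $Q\subseteq R$.

The learner receives $G$ and the resulting labels $y_e$. The *cost* of a partition is the number of positive edges it cuts plus the number of negative edges it leaves uncut. The minimum cost is $\mathrm{OPT}$, and $P^*$ has cost $|Q|$. We write $\mathrm{dis}(P)$ for the number of edges cut by exactly one of $P$ and $P^*$.

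Let $\xi_e=-1$ for $e\in R$ and $\xi_e=+1$ otherwise, so that $\mathbb E\,\xi_e=\gamma$. For every choice of $Q$,
$$
y_e\ge \xi_e\ \text{ on }E_{\rm in},\qquad y_e\le-\xi_e\ \text{ on }E_{\rm cr}. \tag{1}
$$

Let $\mathcal Z$ be the set of positive semidefinite $n\times n$ matrices with unit diagonal and nonnegative entries. It contains the $0/1$ same-cluster matrix $Z^*$ of $P^*$. For $e=\{i,j\}$, write $Z_e=Z_{ij}$ and $x_e(Z)=|Z_e-Z^*_e|\in[0,1]$. To *solve the relaxation on* $F\subseteq E$ is to find $Z\in\mathcal Z$ that maximizes $\sum_{e\in F}y_eZ_e$ up to an additive $1$. Comparing such a $Z$ with $Z^*$ gives
$$
\sum_{e\in F}\xi_ex_e\ \le\ \sum_{e\in F\setminus Q}x_e-\sum_{e\in F\cap Q}x_e\ \le\ 1. \tag{2}
$$

Logarithms are natural. Constants in $O(\cdot)$ depend only on $\varepsilon$, and $n$ is assumed to exceed a constant depending on $\varepsilon$. *With high probability* means with probability $1-e^{-\Omega(n)}$.

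We use four known facts.

**(F1) Signatures** [GW95]. View $Z\in\mathcal Z$ as the Gram matrix of unit vectors. Give each node a $q$-bit *signature* that records its side of $q$ random hyperplanes, and let $h(i,j)$ be the fraction of bits on which two signatures differ. By Hoeffding's inequality, $q=O(\zeta^{-2}\log n)$ bits ensure that $|h(i,j)-\arccos(Z_{ij})/\pi|\le\zeta$ for all pairs, with probability at least $0.9$.

**(F2) Kirchhoff's theorem** (see [LP16]). Delete one row and the matching column from the Laplacian of a weighted graph. The determinant of what remains is the sum, over spanning trees, of the product of their edge weights.

**(F3) Talagrand's inequality** [Tal95]. Suppose $\Pr(\xi\in\mathcal A)\ge1/2$. With probability at least $1-2e^{-t}$, for every vector $x\ge0$ there is $\xi'\in\mathcal A$ such that $\sum_{e:\,\xi_e\ne\xi'_e}x_e\le2\sqrt t\,\|x\|_2$.

**(F4) Low-diameter partitions** [Bar96, CKR04]. Given a pseudometric $m$ on $n$ points, one can sample in polynomial time a partition whose parts have diameter at most $1/2$, and which separates each pair $i,j$ with probability $O(\log n)\,m_{ij}$.

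## 2 Related Work

Correlation clustering was introduced by Bansal, Blum and Chawla [BBC04]. Mathieu and Schudy [MS10] analyzed a semidefinite relaxation under semi-random noise on the complete graph.

The closest work is [MMV15], whose model we use. Their algorithm solves a relaxation, removes the edges that it nearly violates, and applies an $O(\log n)$-approximation to the rest. Their analysis combines dimension reduction with a union bound. Our first and last steps follow this plan. The intermediate steps, their analysis and the lower bound are the contribution of this paper.

Other work recovers labels from a fixed alphabet, or up to a group action, from noisy pairwise measurements [ABBS14, GRSY14, CSG16]. There, a correct measurement determines one endpoint's label from the other's. In our setting a correct negative label only excludes one cluster out of arbitrarily many, and Section 3 exploits this difference.

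The use of random spanning trees against an adversary is taken from [CGVZ12], which builds on [CGV09]. Graphs of large minimum degree have nearly $\prod_i\deg(i)$ spanning trees on an exponential scale, as shown by Alon [Alo90] and Kostochka [Kos95]. We prove the forest version that we need. The determinant potential in Lemma 9 is related to the barrier method [BSS12], to online row sampling [CMP16], and to Christiano's log-determinant regularizer [Chr14].

## 3 A Lower Bound on the Additive Term

When each node has polynomially many possible placements, the adversary can find room inside $R$ for logarithmically many prescribed edges per node. This suffices to embed a worst-case instance.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is $\delta_0>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves cost at most $(1+\delta_0)\,\mathrm{OPT}+\delta_0\,n\log n$ with probability $2/3$ against every adversary.*

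*Proof.* For some $\delta_1>0$, it is NP-hard to approximate minimum vertex cover on cubic graphs within a factor $1+\delta_1$ [AK00]. Let $\Gamma$ be a cubic graph with $N$ vertices, for large $N$, and let $\nu\ge N/2$ be its minimum cover size. Set $s=\lfloor \log N/(2\log(1/\varepsilon))\rfloor$, so that $\varepsilon^s\ge N^{-1/2}$.

The graph $G$ has $N$ groups of $s$ *hubs*. It also has $s$ *pools* for each vertex of $\Gamma$, each pool containing $2N$ nodes. Join every hub to every pool node. For each edge $uv$ of $\Gamma$, join all nodes in the pools of $u$ to all nodes in the pools of $v$. Then $n\le3N^2s$. The planted partition consists of singletons, so every true label is negative.

The reduction samples $R$ and plays the adversary. For each pool and each group in turn, it picks an unused node of the pool whose $s$ edges to the group all lie in $R$, and flips these edges. Each step has at least $N$ candidates, whose edges to this group have not yet been examined. Hence all steps succeed with probability at least $1-N^2se^{-\sqrt N}$.

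Call a group together with its chosen nodes a *copy*. A copy contains $s$ representatives of each vertex of $\Gamma$. The copies are disjoint, and every edge not contained in a copy is negative.

Given a minimum cover, make its representatives and all unused nodes singletons, and let the rest of each copy be one cluster. This shows that $\mathrm{OPT}\le Ns^2\nu$.

Conversely, take a partition of cost $K$, and a copy on which it pays at most $K/N$. In this copy, choose one hub and one representative of each vertex, independently and uniformly. Each edge of the copy is retained with probability $s^{-2}$. By conditional expectations, we can efficiently find a choice that retains at most $K/(Ns^2)$ violated edges. The vertices separated from the hub, together with one endpoint of each violated negative edge, cover $\Gamma$. We obtain a cover of size at most $K/(Ns^2)$.

Thus $\mathrm{OPT}=Ns^2\nu\ge ns/6=\Omega(n\log n)$. For small enough $\delta_0$, the assumed algorithm returns $K\le(1+\delta_1)\mathrm{OPT}$, and hence a cover of size at most $(1+\delta_1)\nu$. ∎

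## 4 The Snap-and-Peel Algorithm

The Snap-and-Peel Algorithm (SPA) has one parameter $\lambda$, which is roughly the number of edges per node that it is willing to lose. Let $\rho=1/20$. A *run* consists of five steps.

1. **Relax.** Solve the relaxation on $E$. Draw signatures as in (F1) with $\zeta=1/100$, so that $q=O(\log n)$.
2. **Snap.** Put each node in a set $S$ independently with probability $1/\lambda$. The *center* $c(i)$ of a node $i$ is its lowest-numbered neighbor $j\in S$ with $h(i,j)\le\rho$, if there is one. Let $E_0$ consist of the edges $\{i,j\}$ whose endpoints have centers satisfying $h(c(i),c(j))\le3\rho$.
3. **Peel.** Starting from $(V,E_0)$, repeatedly delete a node whose remaining incident labels sum to less than $\lambda$. Call the final graph $G_1=(V_1,E_1)$.
4. **Relax again.** Solve the relaxation on $E_1$ to obtain $Z'$, and set $H=\{e\in E_1:Z'_e\ge1/2\}$.
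5. **Round.** Among pseudometrics $m$ on $V$ with values in $[0,1]$, minimize
$$
(\log n)\sum_{e\in H}m_e+\sum_{e\in E\setminus H}(1-m_e).
$$
Apply (F4) to the minimizer.

SPA performs $n$ independent runs for each power of two $\lambda\le n$ and returns the cheapest partition found.

The objective in step 5 is deliberately asymmetric. An inner edge missing from $H$ costs $O(1)$, while a crossing edge in $H$ costs $O(\log n)$. Steps 2–4 accept more errors of the first kind in exchange for fewer of the second.

### 4.1 Analysis of SPA

We begin with a standard Occam-type bound. A *prior* is a distribution of total mass at most one on a countable set. It may depend on $G$ and $P^*$, but not on $R$.

**Lemma 2.** *Let $\mu$ be a prior on vectors in $[0,1]^E$. With probability at least $1-e^{-n}$, every $v$ in its support satisfies*
$$
\langle\xi,v\rangle\ \ge\ \frac\gamma2\|v\|_1-\frac{\log(1/\mu(v))+n}{\gamma}.
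$$

Applying this bound at several precisions controls the first relaxation.

**Lemma 3.** *With high probability, every solution $Z$ of the relaxation on $E$ satisfies*
$$
\sum_{e\in E}x_e(Z)=O\bigl(n\log n+\sqrt{|Q|\,n\log n}\bigr).
$$

From now on, we analyze runs in which $\lambda$ is the smallest power of two with
$$
\lambda\ \ge\ \frac{8\log n}{\gamma}+\sqrt{\frac{|Q|\log n}{n}}. \tag{3}
$$
This value is at most $n$, and the bound of Lemma 3 is $O(\lambda n)$.

Call an edge *misplaced* if it is inner with $h>\rho$, or crossing with $h\le7\rho$. In particular, every edge with $\rho<h\le7\rho$ is misplaced. Let $u_i$ be the number of misplaced edges from $i$ to $S$.

**Lemma 4.** *With high probability over $R$, a run has the following properties with probability at least $0.6$ over its own random choices:*
$$
|S|=O(n/\lambda),\qquad \sum_iu_i=O(n),\qquad |E_1\cap E_{\rm cr}|+|E_{\rm in}\setminus E_1|=O(\lambda n).
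$$

We call such a run *good*. For a subgraph $G'$ of $G$, let $U(G')$ be the set of its nodes that have fewer than $\lambda/2$ inner edges in $G'$.

Writing down the center of each node would describe $G_1$ with $O(n\log n)$ bits, which is too many. The next lemma saves the logarithm by passing centers from parent to child along a random spanning forest.

**Lemma 5.** *There is a prior $\mu$ on subgraphs of $G$ such that, with high probability, every good run satisfies*
$$
\log\frac1{\mu(G_1)}=O(n)\qquad\text{and}\qquad |U(G_1)|=O(n/\lambda).
$$

We may therefore treat $G_1$ as fixed in advance, provided our estimates fail with probability exponentially small in $n$. The following estimate is of this kind.

**Lemma 6.** *Fix a subgraph $G'=(V',E')$ of $G$, a number $\lambda\ge\log n$, and $t\ge0$. With probability at least $1-2e^{-t}$, every $Z\in\mathcal Z$ satisfies*
$$
\sum_{e\in E'}\xi_ex_e(Z)\ \ge\ \frac\gamma4\sum_{e\in E'}x_e(Z)-O\Bigl(n+t+\lambda|U(G')|+\frac{|E'\cap E_{\rm cr}|}{\lambda}\Bigr).
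$$

Each crossing edge is charged only $O(1/\lambda)$ here. This is a bound on the effective resistance between its endpoints in a grounded network built from the inner edges.

Together, these lemmas give the main result.

**Theorem 7.** *For every graph, planted partition and adversary, with high probability the output $\widehat P$ of SPA satisfies*
$$
\mathrm{dis}(\widehat P)=O\bigl(n\log n+\sqrt{|Q|\,n\log n}\bigr)
$$
*and*
$$
\mathrm{cost}(\widehat P)\le\mathrm{OPT}+O\bigl(n\log n+\sqrt{\mathrm{OPT}\cdot n\log n}\bigr).
$$
*In particular, $\mathrm{cost}(\widehat P)\le(1+\delta)\,\mathrm{OPT}+O(\delta^{-1}n\log n)$ for all $\delta\in(0,1]$.*

No assumption is made on the number, sizes or expansion of the clusters. By Theorem 1, the additive term has optimal order for every fixed $\delta\le\delta_0$.

## 5 Clustering a Weighted Graph

Suppose that the adversary also assigns weights $w_e\in[0,1]$ before $R$ is drawn, and that cost is the total weight of the violated edges. Keep each edge independently with probability $w_e$, and run SPA on the resulting unweighted graph.

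**Corollary 8.** *With high probability, this procedure returns a partition of weighted cost at most $\mathrm{OPT}+O(n\log n+\sqrt{\mathrm{OPT}\cdot n\log n})$, where $\mathrm{OPT}$ is the weighted optimum.*

## 6 Implementation

SPA makes $O(n\log n)$ runs. Each run solves one linear program, and two semidefinite programs to additive accuracy $1$. The total time is therefore polynomial. The algorithm needs no knowledge of $\varepsilon$, $\delta$, $|Q|$ or the number of clusters. The spanning forests depend on $P^*$ and appear only in the analysis.

## 7 Conclusions and Open Questions

In the semi-random model on arbitrary graphs, approximation within $1+\delta$ is possible with an additive term of order $n\log n$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no smaller order suffices for small $\delta$.

Two questions remain. Theorem 1 does not show that the dependence on $\delta$ in Theorem 7 is optimal. Moreover, its instances have polynomially large degrees, so graphs of small average degree $d$ might admit an additive term of order $n\log d$.

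## Appendix A

**Proof of Lemma 2.** Hoeffding's lemma and $v_e^2\le v_e$ give
$$
\mathbb E\exp\bigl(-\gamma\langle\xi,v\rangle\bigr)\le\exp\bigl(-\gamma^2\|v\|_1+\gamma^2\|v\|_2^2/2\bigr)\le\exp\bigl(-\gamma^2\|v\|_1/2\bigr).
$$
By Markov's inequality, the claim fails for a given $v$ with probability at most $\mu(v)e^{-n}$. Sum over $v$. ∎

**Proof of Lemma 3.** Write $x_e=x_e(Z)$ and $X=\sum_ex_e$. Let $\tau=2^{-J}$ be the largest number of this form with $J\ge1$ and $\tau^2|Q|\le n\log n$. Put $f_e=(x_e-\tau)_+$. By (2),
$$
\sum_{e\notin R}f_e\le\sum_{e\notin Q}x_e\le\sum_{e\in Q}x_e+1\le\sum_{e\in R}f_e+\tau|Q|+1.
$$
Consequently,
$$
\langle\xi,f\rangle\le\tau|Q|+1\qquad\text{and}\qquad X\le2\|f\|_1+2\tau|Q|+1. \tag{4}
$$

We approximate $f$ one scale at a time. Let $\phi_k(z)=\min\{(z-2^{-k})_+,2^{-k}\}$, so that $f_e=\sum_{k=1}^J\phi_k(x_e)$. Set $\eta=\gamma/48$. By (F1), for each $k$ there are signatures of length $O(4^k\log n)$ for which
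$$
x^{(k)}_e=|\cos(\pi h(e))-Z^*_e|
$$
is within $\eta2^{-k}$ of $x_e$ on every edge. Let $g^{(k)}_e=\phi_k(x^{(k)}_e)$.

The function $\phi_k$ is $1$-Lipschitz, and both $g^{(k)}_e$ and $\phi_k(x_e)$ vanish if $x_e\le2^{-k-1}$. Therefore
$$
\Bigl|f_e-\sum_{k\le J}g^{(k)}_e\Bigr|\le\eta\sum_{k:\,2^{-k}<2x_e}2^{-k}\le4\eta x_e. \tag{5}
$$

Apply Lemma 2 to the vectors $2^kg^{(k)}$, using the prior that picks $k\ge1$ with probability $2^{-k}$ and then picks all signatures uniformly. With high probability, for all $k$ and all signatures,
$$
\sum_e(\xi_e-\gamma/2)\,g^{(k)}_e\ge-O(2^kn\log n).
$$
Sum over $k\le J$, and use (5) together with $|\xi_e-\gamma/2|\le3/2$:
$$
\frac\gamma2\|f\|_1\le\langle\xi,f\rangle+O\Bigl(\frac{n\log n}\tau\Bigr)+\frac\gamma8X.
$$
By (4), both $\|f\|_1$ and $X$ are then $O(\tau|Q|+\tau^{-1}n\log n)$. The choice of $\tau$ gives the result. ∎

**Proof of Lemma 4.** The signatures in step 1 are accurate with probability at least $0.9$. In that case a misplaced inner edge has $x_e\ge1-\cos(0.04\pi)$, and a misplaced crossing edge has $x_e\ge\cos(0.36\pi)$. By Lemma 3, the number $W$ of misplaced edges is $O(\lambda n)$.

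Call an edge *short* if $h\le\rho$. Over the choice of $S$, we have $\mathbb E|S|=n/\lambda$ and $\mathbb E\sum_iu_i=2W/\lambda$. A node with $k$ short edges has no center with probability $(1-1/\lambda)^k$, and $k(1-1/\lambda)^k\le\lambda$. Hence the expected number of short edges at nodes without a center is at most $\lambda n$. With probability at least $0.7$, none of these three quantities exceeds ten times its stated bound. Assume this from now on.

By the triangle inequality, $E_0$ contains every short edge whose endpoints have centers, and all edges of $E_0$ have $h\le5\rho$. Thus
$$
|E_0\cap E_{\rm cr}|\le W,\qquad|E_{\rm in}\setminus E_0|\le W+10\lambda n.
$$

It remains to bound the inner edges in $F=E_0\setminus E_1$. The peeling rule gives $\sum_{e\in F}y_e\le\lambda n$. By (1),
$$
\sum_{e\in F\cap E_{\rm in}}\xi_e\le\lambda n+W.
$$
The set $F\cap E_{\rm in}$ is determined by the signatures, the centers and $V_1$, so it belongs to a fixed family of size $e^{O(n\log n)}$. Lemma 2 with the uniform prior on this family gives $|F\cap E_{\rm in}|=O(\lambda n)$. ∎

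**Proof of Lemma 5.** Let $\mu$ be the law of the output of the following experiment. The experiment aborts if a step cannot be carried out.

1. Choose $V',S\subseteq V$ uniformly, and give each node of $S$ a uniform $q$-bit signature.
2. Each node of $V'$ becomes a root with probability $1/2$. Otherwise it chooses a parent uniformly among its inner neighbors in $G$. Abort unless this defines a rooted spanning forest of $V'$.
3. Each root $i$ chooses $c(i)$ uniformly in $V$. Abort if $c(i)\notin S$.
4. Proceed down the forest. A node $i$ with parent $j$ lists, in increasing order, its neighbors in $S$ that are within distance $3\rho$ of $c(j)$. It takes the $k$-th entry as $c(i)$ with probability $2^{-k}$.
5. Output the graph on $V'$ formed by the edges $\{i,j\}\in E$ with $h(c(i),c(j))\le3\rho$.

This prior depends only on $G$ and $P^*$.

*Reproducing a good run.* Let $U=U(G_1)$ and $B=V_1\setminus U$. Let $d_i$ and $d'_i$ be the inner degrees of $i$ in $G$ and in $G_1$. Step 1 reproduces $V_1$, $S$ and the signatures on $S$ with probability $4^{-n}2^{-q|S|}$.

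Let $\mathcal F$ be the family of rooted spanning forests of $(V_1,E_1\cap E_{\rm in})$ in which every node of $U$ is a root. Suppose that step 2 produces a member of $\mathcal F$, and that the parent $j$ of $i$ has received its correct center. Since $\{i,j\}\in E_1$, the correct center $c(i)$ appears in the list of $i$. Any earlier entry $l$ has $h(i,l)>\rho$, by the definition of $c(i)$. It also satisfies
$$
h(i,l)\le h(i,c(i))+h(c(i),c(j))+h(c(j),l)\le7\rho.
$$
So $\{i,l\}$ is misplaced, and $c(i)$ is among the first $1+u_i$ entries.

Summing over $\mathcal F$, and using $d'_i\le d_i$ at the roots, we obtain
$$
\mu(G_1)\ \ge\ 16^{-n}\,2^{-q|S|-\sum_iu_i}\;n^{-|U|}\;\prod_{i\in B}\frac{d'_i}{d_i}\;\cdot\;\Sigma, \tag{6}
$$
where
$$
\Sigma=\sum_{T\in\mathcal F}\ \prod_{\substack{i\in B\\ \text{root of }T}}\frac1n\ \prod_{\substack{i\in B\\ \text{not a root of }T}}\frac1{d'_i}.
$$
In a good run, $q|S|+\sum_iu_i=O(n)$. Since $d'_i\ge\lambda/2$ on $B$,
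$$
\sum_{i\in B}\log\frac{d_i}{d'_i}\le\sum_{i\in B}\frac{d_i-d'_i}{d'_i}\le\frac{4|E_{\rm in}\setminus E_1|}{\lambda}=O(n).
$$

*Counting the forests.* Let $D=\mathrm{diag}(d'_i)_{i\in B}$, and let $A$ be the adjacency matrix of $E_1\cap E_{\rm in}$ restricted to $B$. Add a ground node, identify all of $U$ with it, and join each $i\in B$ to it by an extra edge of weight $d'_i/n$. The spanning trees of this graph correspond to the members of $\mathcal F$, with the extra edges marking the roots in $B$. By (F2),
$$
\Sigma=\frac{\det(D-A+D/n)}{\det D}=\prod_k\Bigl(1+\frac1n-\alpha_k\Bigr),
$$
where $\alpha_k\in[-1,1]$ are the eigenvalues of $D^{-1/2}AD^{-1/2}$. Because $G$ is simple,
$$
\sum_k\alpha_k=0,\qquad\sum_k\alpha_k^2=\sum_{i,j\in B}\frac{A_{ij}}{d'_id'_j}\le\frac{2n}\lambda.
$$
For $\alpha\in[-1,1]$ we have
$$
\log(1+1/n-\alpha)\ge-\alpha-4\alpha^2\log n.
$$
Indeed, for $\alpha\le1/2$ this follows from $\log(1-\alpha)\ge-\alpha-\alpha^2$, and for $\alpha>1/2$ the left side is at least $-\log n$. Hence $\log\Sigma\ge-8n\log n/\lambda\ge-n$. Substituting in (6),
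$$
\log(1/\mu(G_1))\le|U|\log n+O(n). \tag{7}
$$

*Bounding $U$.* Each node of $U$ survived peeling with fewer than $\lambda/2$ inner edges. The labels of its crossing edges in $G_1$ therefore sum to at least $\lambda/2$.

Set $v_e=|e\cap U|/2$ on $E_1\cap E_{\rm cr}$, and $v_e=0$ elsewhere. Given $\lambda$, the vector $v$ is a function of $G_1$, so $\mu$ induces a prior on it. Apply Lemma 2 to this prior for each of the $O(\log n)$ values of $\lambda$. By (1) and (7),
$$
\frac{\lambda|U|}4\le\langle y,v\rangle\le-\langle\xi,v\rangle\le\frac{|U|\log n}\gamma+O(n).
$$
By (3), the first term on the right is at most $\lambda|U|/8$. Thus $|U|=O(n/\lambda)$, and the right side of (7) is $O(n)$. ∎

To prove Lemma 6, we need a bound on random Laplacians. For $e=\{i,j\}$, let $b_e$ be the difference of the $i$-th and $j$-th basis vectors. Put
$$
L_F=\sum_{e\in F}b_eb_e^\top,\qquad\ell_e(Z)=b_e^\top Zb_e=2(1-Z_e)\in[0,2].
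$$

**Lemma 9.** *Let $(s_e)_{e\in F}$ be independent centered variables in $[-1,1]$. Let $\theta\in(0,1/2]$, let $M$ be a positive definite $n\times n$ matrix, and define*
$$
\Psi=\mathbb E\sup_{Z\in\mathcal Z}\Bigl[\sum_{e\in F}s_e\ell_e(Z)-\langle M+\theta L_F,Z\rangle\Bigr].
$$

*(a) If $M\succeq\theta L_F$, then $\Psi\le(16n/\theta)\log(2+1/\theta)$.*

*(b) If $b_e^\top M^{-1}b_e\le\theta/8$ for all $e\in F$, then $\Psi\le4\theta|F|$.*

*Proof.* We maintain a positive definite matrix $K$, initially equal to $M$, and track $\log\det K$. In our applications $K$ is a grounded Laplacian with signed weights, so $\det K$ is its spanning tree sum.

Process the edges in a fixed order. At edge $e$, let $r=b_e^\top K^{-1}b_e$.

- If $r>\theta/2$, *mark* $e$ and add $b_eb_e^\top$ to $K$. This increases $\log\det K$ by $\log(1+r)\ge\theta/4$.
- Otherwise, add $(\theta-s_e)b_eb_e^\top$. Since $(\theta-s_e)r\ge-1/4$, the matrix remains positive definite. Using $\log(1+z)\ge z-z^2$, the conditional expected change of $\log\det K$ is at least $\theta r-(1+\theta^2)r^2\ge0$.

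At the end, $\langle K,Z\rangle\ge0$ for all $Z\in\mathcal Z$. The bracket defining $\Psi$ is therefore at most $2\sum_{e\text{ marked}}\ell_e(Z)$. If $p_e$ is the probability that $e$ is marked and $p=\sum_ep_e$, this gives $\Psi\le4p$.

Whether $e$ is marked is independent of $s_e$, so
$$
\mathbb EK\preceq M+\theta L_F+\sum_ep_eb_eb_e^\top.
$$
By concavity of $\log\det$,
$$
\theta p/4\le\log\det(\mathbb EK)-\log\det M.
$$
In case (a), $\mathbb EK\preceq(2+1/\theta)M$, and the right side is at most $n\log(2+1/\theta)$. In case (b), the right side is at most
$$
\mathrm{tr}\bigl(M^{-1}(\mathbb EK-M)\bigr)\le(\theta|F|+p)\,\theta/8,
$$
so $p\le\theta|F|$. ∎

**Proof of Lemma 6.** Let $F_{\rm in}$ and $F_{\rm cr}$ be the inner and crossing edges of $G'$. Write $L=L_{F_{\rm in}}$ and $U=U(G')$, and define
$$
\Phi=\sup_{Z\in\mathcal Z}\sum_{e\in E'}(\gamma/2-\xi_e)\,x_e(Z).
$$
Taking $Z=Z^*$ shows that $\Phi\ge0$.

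*The expectation.* On inner edges, $x_e=\ell_e/2$, and we set $s_e=(\gamma-\xi_e)/2$. On crossing edges, $x_e=1-\ell_e/2$, and we set $s_e=(\xi_e-\gamma)/2$. Dropping the nonpositive term $-\frac\gamma2\sum_{e\in F_{\rm cr}}x_e$ gives
$$
\Phi\le\sum_{e\in F_{\rm cr}}(\gamma-\xi_e)+\sup_{Z\in\mathcal Z}\Bigl[\sum_{e\in E'}s_e\ell_e(Z)-\frac\gamma4\langle L,Z\rangle\Bigr]. \tag{8}
$$
The first sum has mean zero. Let $\theta_1=\gamma/16$. Lemma 9(a), with $\theta=\theta_1$ and $M=I+\theta_1L$, yields
$$
\mathbb E\sup_Z\Bigl[\sum_{e\in F_{\rm in}}s_e\ell_e(Z)-2\theta_1\langle L,Z\rangle\Bigr]=O(n). \tag{9}
$$

For the crossing edges, take $M=\theta_1(L+I+\lambda I_U)$, where $I_U$ is the diagonal indicator matrix of $U$. The matrix $M/\theta_1$ describes an electrical network. The edges of $F_{\rm in}$ have unit conductance, every node has unit conductance to ground, and each node of $U$ has an additional conductance $\lambda$ to ground.

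A node of $U$ has effective resistance at most $1/\lambda$ to ground. A node of $V'\setminus U$ has at least $\lambda/2$ edge-disjoint paths of length two to ground, so its resistance is at most $4/\lambda$. The triangle inequality for effective resistance gives $b_e^\top M^{-1}b_e\le8/(\theta_1\lambda)$ for $e\in F_{\rm cr}$.

We may thus apply Lemma 9(b) with $\theta_2=64/(\theta_1\lambda)$, which is at most $1/2$ for large $n$. Since $Z$ has unit diagonal and $\ell_e\le2$,
$$
\mathbb E\sup_Z\Bigl[\sum_{e\in F_{\rm cr}}s_e\ell_e(Z)-\theta_1\langle L,Z\rangle\Bigr]\le\theta_1(n+\lambda|U|)+6\theta_2|F_{\rm cr}|. \tag{10}
$$
As $3\theta_1\le\gamma/4$, inequalities (8)–(10) show that
$$
\mathbb E\Phi=O\bigl(n+\lambda|U|+|F_{\rm cr}|/\lambda\bigr).
$$

*The tail.* The event $\mathcal A=\{\Phi\le2\,\mathbb E\Phi\}$ has probability at least $1/2$. For a given $Z$, write $x=(x_e(Z))_{e\in E'}$ and $X=\|x\|_1\ge\|x\|_2^2$. By (F3), with probability at least $1-2e^{-t}$, every $Z$ admits some $\xi'\in\mathcal A$ with
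$$
\langle\xi,x\rangle\ge\langle\xi',x\rangle-4\sqrt{tX}\ge\frac\gamma2X-2\,\mathbb E\Phi-4\sqrt{tX}\ge\frac\gamma4X-2\,\mathbb E\Phi-\frac{16t}\gamma.
$$
This is the claimed bound. ∎

**Proof of Theorem 7.** Apply Lemma 6 to every power of two $\lambda\in[\log n,n]$ and every $G'$ in the support of the prior of Lemma 5, taking $t=n+\log(1/\mu(G'))$. The failure probabilities sum to $O(e^{-n}\log n)$. Fix an $R$ for which these conclusions and those of Lemmas 3–5 hold. All of these events hold simultaneously for every $Q\subseteq R$.

Consider a good run. By Lemmas 4 and 5, the error term of Lemma 6 for $G'=G_1$ is $O(n)$. Inequality (2) then gives $\sum_{e\in E_1}x_e(Z')=O(n)$. An edge misclassified by thresholding has $x_e(Z')\ge1/2$, and so
$$
|H\cap E_{\rm cr}|=O(n),\qquad|E_{\rm in}\setminus H|=O(\lambda n). \tag{11}
$$

In step 5, the pseudometric $m_{ij}=1-Z^*_{ij}$ is feasible, and by (11) its value is $O(\lambda n)$. Now let $m$ be the minimizer. By (F4), the rounded partition cuts $O(\log n)\sum_{e\in H}m_e$ edges of $H$ in expectation. Every uncut edge has $m_e\le1/2$, so at most $2\sum_{e\notin H}(1-m_e)$ edges outside $H$ are left uncut. Markov's inequality and (11) show that, with probability at least $0.9$, the partition has $\mathrm{dis}=O(\lambda n)$.

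Each run with the correct $\lambda$ thus produces a partition of cost $|Q|+O(\lambda n)$ with probability at least $1/2$. With probability at least $1-2^{-n}$,
$$
\mathrm{cost}(\widehat P)\le|Q|+O(\lambda n). \tag{12}
$$

Finally, for a partition $P$, let $v_P$ be the indicator vector of the edges counted by $\mathrm{dis}(P)$. There are at most $n^n$ partitions. By Lemma 2, with high probability all of them satisfy
$$
\mathrm{cost}(P)-|Q|\ \ge\ \langle\xi,v_P\rangle\ \ge\ \frac\gamma2\,\mathrm{dis}(P)-O(n\log n). \tag{13}
$$
For $P=\widehat P$, this and (12) give $\mathrm{dis}(\widehat P)=O(\lambda n)$, which is the first claim. For an optimal $P$, it gives $|Q|\le\mathrm{OPT}+O(n\log n)$. Substituting this in (3) and (12) proves the second claim. The last claim follows from the inequality of arithmetic and geometric means. ∎

**Proof of Corollary 8.** The sample of edges is independent of $R$. Conditioned on the sample, we have an instance of the unweighted model, and Theorem 7 applies to it.

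By a Chernoff bound, with high probability the sample contains at most $2w(Q)+O(n)$ flipped edges. By another Chernoff bound and a union bound over $n^n$ partitions, the weighted disagreement of every partition with $P^*$ is at most twice its disagreement on the sample, plus $O(n\log n)$. The output therefore has weighted cost at most
$$
w(Q)+O\bigl(n\log n+\sqrt{w(Q)\,n\log n}\bigr).
$$
Repeating (13) with the vectors $(w_ev_{P,e})_{e\in E}$ gives $w(Q)\le\mathrm{OPT}+O(n\log n)$, which completes the proof. ∎
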